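# Random-Walk Ranking and the Modulus of the Directed Laplacian

Claude

*Autonomous unpublished manuscript*

## Abstract

The nodes of a directed graph can be ranked by learning a random walk close to a reference walk, or by learning scores that are smooth for a graph Laplacian. We prove a two-sided correspondence between these approaches. It holds on every graph whose reference walk teleports, when closeness means relative entropy per step and teleport probabilities may be learnt like other transitions. The matching operator is the *modulus* of the unsymmetrized Laplacian. The losses are logarithmic, with a further factor $1/\epsilon$ when smooth scores are approximated to accuracy $\epsilon$ by a walk.

The eigenvalues of the modulus determine, graph by graph and up to logarithmic factors, the minimax error of learning from preferences with a frequency-normalized margin, provided the entropy budget and the error are not too small. A linear program attains this rate. On some graphs it needs a constant number of preferences, while every learner that sees only the usual symmetrized Laplacian needs a number linear in the size of the graph.

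## 1. Introduction

A learner is shown preferences $u\prec v$ between nodes of a directed graph and must order other pairs. There are two established ways to let the edges help.

**Laplacian smoothing:** The learner fits node scores under a quadratic roughness penalty (Zhou et al., 2005; Agarwal, 2006). The standard penalty is the Laplacian of Chung (2005), which averages the stationary flow on each edge with the flow on its reverse.

**Random walks:** The learner fits a Markov chain and ranks nodes by stationary probability. NetRank (Agarwal et al., 2006) keeps this chain close to the Pagerank chain in KL divergence.

Agarwal and Chakrabarti (2007) asked how the two approaches are related on directed graphs, and which properties of the graph govern generalization. They bounded Laplacian roughness in terms of KL divergence, proved stability bounds, and found experimentally that learning a walk can work better. Their comparison runs in one direction, and their generalization bounds have no matching lower bounds.

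**Our contributions:** Let $\mathcal L$ be the normalized Laplacian before symmetrization. Chung's Laplacian is $L=(\mathcal L+\mathcal L^\top)/2$. We use instead
$$M=(\mathcal L^\top\mathcal L)^{1/2},$$
with eigenvalues $\sigma_1\le\sigma_2\le\cdots$. The two coincide for reversible walks.

In Section 3 we show that a walk with small relative entropy per step has square-root scores that are smooth for $M$. Conversely, if the reference walk teleports, every smooth nonnegative unit vector is near the square-root scores of such a walk.

In Section 4 we consider $m$ preferences that are satisfied, with normalized margin $\gamma$, by a walk with relative entropy at most $B$ per step. On every graph with teleportation, the minimax probability of misordering a pair is
$$\min\Big\{1,\ \min_k\Big(\frac km+\frac{B}{\gamma^2\sigma_{k+1}}\Big)\Big\}$$
up to logarithmic factors. The lower bound needs $\gamma\le1/4$, a budget $B$ exceeding $\sigma_3$ by a logarithmic factor, and a displayed value at least of order $(\ln n)/m$, where $n$ is the number of nodes.

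In Section 5 we show, under similar conditions, that iterated personalized Pagerank is nearly minimax when the data are visits rather than preferences. In Section 6 we show that no algorithm based on $L$ alone can match the guarantee of Section 4.

**Scope:** NetRank fixes the probability of teleporting, whereas we let a walk change it and pay in relative entropy. Our upper bounds on error apply to NetRank's flows as targets, but the converse in Section 3 and the minimax lower bounds use this extra freedom. The results say most when teleportation is rare, since its probability enters the losses only through a logarithm.

## 2. Preliminaries and previous work

The graph has node set $V$, with $n=|V|\ge3$, and a reference transition matrix $Q$. We assume $Q(u,v)\ge\delta>0$ for all $u,v$, and put
$$\Lambda=\ln(e/\delta)\ge1+\ln n.$$
For Pagerank on any graph, with uniform teleportation of probability $1-\alpha$, one can take $\delta=(1-\alpha)/n$. Let $\pi$ be the stationary distribution, $\Pi=\operatorname{diag}(\pi)$, and $q_{uv}=\pi(u)Q(u,v)$.

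Measures multiply transition matrices from the left. Squares and square roots of vectors are coordinatewise, $\|\cdot\|$ is the Euclidean or spectral norm, and $c,C,C_0,\dots$ are positive absolute constants.

A *flow* is a probability distribution $p$ on $V\times V$ whose two marginals agree. The common marginal $\phi$ is its score vector. NetRank's regularizer splits as
$$\mathrm{KL}(p\|q)=\mathrm{KL}(\phi\|\pi)+\sum_{u,v}p_{uv}\ln\frac{p_{uv}}{\phi(u)Q(u,v)}.$$
The first term sees the graph only through $\pi$. The second is the relative entropy per step, and is the counterpart of a roughness penalty. Define the *rate* of a distribution $\phi$ by
$$I(\phi)=\min_{p\text{ with scores }\phi}\ \sum_{u,v}p_{uv}\ln\frac{p_{uv}}{\phi(u)Q(u,v)}.\tag{Rate}$$
Thus $I(\phi)\le\mathrm{KL}(p\|q)$ for every flow with scores $\phi$. Joint convexity of relative entropy makes $I$ convex.

On the Laplacian side, let
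$$A=\Pi^{-1/2}Q^\top\Pi^{1/2},\qquad\mathcal L=\mathbb I-A,$$
and define $L$ and $M$ as above. Both $A$ and $A^\top$ are nonnegative and fix $\sqrt\pi$, so $\|A\|\le1$ by the Schur test. Note that $\|Mg\|=\|\mathcal Lg\|$ for all $g$.

Let $\psi_1,\dots,\psi_n$ be orthonormal eigenvectors of $M$, with eigenvalues $0=\sigma_1<\sigma_2\le\dots\le\sigma_n\le2$. Put $\sigma_{n+1}=\infty$ and $\Psi_k=\operatorname{span}(\psi_1,\dots,\psi_k)$. Our rates are expressed through
$$\Delta(B,m)=\min\Big\{1,\ \min_{1\le k\le n}\Big(\frac km+\frac B{\sigma_{k+1}}\Big)\Big\}.$$

For $t\ge0$, let $N$ be geometric on $\{0,1,\dots\}$ with mean $t$, and put
$$P_t=\mathbb E\,Q^N,\qquad A_t=\mathbb E\,A^N=(\mathbb I+t\mathcal L)^{-1}.$$
The rows of $P_t$ are personalized Pagerank vectors of $Q$, and $\|A_t\|\le1$.

The function $I$ is the rate function of Donsker and Varadhan (1975), also studied as a steering cost (Pavlichin et al., 2019; Chen et al., 2021). Its continuous-time version equals the Laplacian energy of $\sqrt\phi$ for reversible chains, and is at least the symmetrized energy in general (see Kaiser et al., 2017).

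Chatterjee (2023) proposed $\sigma_2$ as the spectral gap of a nonreversible chain. Related work on time-averaged chains includes Hermon (2023) and Eberle and Lörler (2026). Huang and Li (2024) and Zhu (2026) derive concentration inequalities from $\sigma_2$, and the case $k=1$ of Theorem 1(a) is a close relative of those results.

Singular vectors of directed Laplacians have served as a Fourier basis (Chen et al., 2023). Learning in a span of low eigenvectors goes back to Belkin and Niyogi (2004). Saha et al. (2019) bound the number of preferences sufficient for ranking on undirected graphs, and Kloumann et al. (2017) prove an optimality property of personalized Pagerank in block models. We know of no earlier two-sided comparison between $I$ and $M$, nor of matching bounds for the resulting learning problem on each directed graph.

## 3. Modulus-KL correspondence

**Theorem 1.**

*(a) For every distribution $\phi$, the vector $f=\sqrt\phi$ satisfies*
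$$\operatorname{dist}(f,\Psi_k)^2\le\frac{4I(\phi)}{\sigma_{k+1}}\quad(1\le k\le n),\qquad f^\top Mf\le4I(\phi)\Big(1+\ln_+\frac1{I(\phi)}\Big).$$
*Here $\ln_+=\max(\ln,0)$, and the last bound is read as $0$ when $I(\phi)=0$.*

*(b) Let $f\ge0$ be a unit vector with $f^\top Mf\le B$, where $B>0$. For every $\epsilon\in(0,1]$ there is a distribution $\phi$ with*
$$\|f-\sqrt\phi\|\le\epsilon,\qquad I(\phi)\le4\Lambda B/\epsilon.$$

Chung's penalty $1-f^\top Af$ tests $f$ against one step of the walk. The rate controls every number of steps, and this is how it detects direction.

**Lemma 2.** *If $f=\sqrt\phi$, then $f^\top A^jf\ge e^{-jI(\phi)}$ for all integers $j\ge0$.*

*Proof.* Let $p$ attain (Rate). Let $X_0,X_1,\dots$ be the stationary chain on the support of $\phi$ with transitions $P(u,v)=p_{uv}/\phi(u)$. Expand $f^\top A^jf$ as a sum over paths, and keep only the paths that this chain can take:
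$$f^\top A^jf\ge\mathbb E\left[\frac{f(X_j)}{f(X_0)}\sqrt{\frac{\pi(X_0)}{\pi(X_j)}}\ \prod_{i<j}\frac{Q(X_i,X_{i+1})}{P(X_i,X_{i+1})}\right].$$
By stationarity, the endpoint factors have expected logarithm zero. The product has expected logarithm $-jI(\phi)$. Apply Jensen's inequality. □

For the converse we use the *imbalance* $d(\phi)=\|\phi Q-\phi\|_1$.

**Lemma 3.** *Every distribution $\phi$ satisfies $I(\phi)\le\Lambda\,d(\phi)/2$.*

*Proof.* We use a standard repair of marginals (see Altschuler et al., 2017). Let $r_{uv}=\phi(u)Q(u,v)$. If $d(\phi)=0$, then $r$ is a flow and $I(\phi)=0$.

Otherwise, multiply column $v$ of $r$ by $\min\{1,\phi(v)/(\phi Q)(v)\}$. All row and column sums are now at most the corresponding entries of $\phi$. The row deficits $a_u$ and the column deficits $b_v$ each total $d(\phi)/2$. Adding $2a_ub_v/d(\phi)$ to entry $(u,v)$ gives a flow $p$ with scores $\phi$ and
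$$\sum_{u,v}(p_{uv}-r_{uv})_+\le d(\phi)/2.$$
Where $p_{uv}>r_{uv}$, we have $p_{uv}/r_{uv}\le1/\delta$, because $p_{uv}\le\phi(u)$. On such entries,
$$p\ln\frac pr=(p-r)\ln\frac pr+r\ln\frac pr\le\Lambda(p-r).$$
The other entries contribute at most zero. □

**Lemma 4.** *Every unit vector $g$, of any signs, satisfies $I(g^2)\le2\Lambda\|Mg\|$.*

*Proof.* Let $\phi=g^2$. By Cauchy–Schwarz and stationarity of $\pi$,
$$(Ag)(v)^2=\frac1{\pi(v)}\Big(\sum_uQ(u,v)\sqrt{\pi(u)}\,g(u)\Big)^2\le(\phi Q)(v).$$
Hence
$$\phi(v)-(\phi Q)(v)\le g(v)^2-(g-\mathcal Lg)(v)^2\le2g(v)(\mathcal Lg)(v).$$
The left side sums to zero, so its $\ell_1$ norm is twice the sum of its positive part. This gives $d(\phi)\le4\|\mathcal Lg\|$. Apply Lemma 3. □

*Proof of Theorem 1.* (a) Write $I=I(\phi)$, fix $t>0$, and let $g=A_tf$. Then $f-g=t\mathcal Lg$. Lemma 2 gives $f^\top g\ge\mathbb E(1-NI)=1-tI$. Since $g^\top\mathcal Lg\ge0$,
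$$tI\ge f^\top(f-g)=\|f-g\|^2+t\,g^\top\mathcal Lg\ge\|f-g\|^2.$$
It follows that $\|Mg\|=\|f-g\|/t\le\sqrt{I/t}$.

Let $E_s$ project onto the eigenvectors of $M$ with eigenvalue at least $s>0$. Taking $t=1/s$,
$$\|E_sf\|\le\|f-g\|+\|Mg\|/s\le2\sqrt{I/s}.$$
The choice $s=\sigma_{k+1}$ proves the first claim for $k<n$, and $k=n$ is trivial. The second claim follows from
$$f^\top Mf=\int_0^2\|E_sf\|^2\,ds\le\int_0^2\min\{1,4I/s\}\,ds.$$

(b) Put $s=2B/\epsilon^2$ and $g=f-E_sf$. Then
$$1-\|g\|^2\le B/s=\epsilon^2/2,\qquad\|Mg\|^2\le sB=2B^2/\epsilon^2.$$
The unit vector $\bar g=g/\|g\|$ therefore satisfies $\|M\bar g\|\le2B/\epsilon$ and $\|f-\bar g\|^2=2-2\|g\|\le\epsilon^2$. Take $\phi=\bar g^2$. As $f\ge0$, replacing $\bar g$ by $|\bar g|$ cannot increase its distance from $f$. Lemma 4 bounds the rate. □

Part (a) uses only irreducibility of $Q$. Part (b) needs more: a directed cycle without teleportation carries just one flow.

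## 4. Generalization and minimax rates

Let $\mathcal D$ be a distribution on preferences $u\prec v$ with $u\ne v$. The risk of a score vector $s$ is
$$R(s)=\Pr_{\mathcal D}[s(v)\le s(u)].$$
Let $\nu(x)$ be the probability that node $x$ occurs in a pair. The *normalized margin* of $s$ is
$$z_s(u,v)=\frac{s(v)-s(u)}{\sqrt{\nu(u)+\nu(v)}}.$$
When all nodes occur equally often, $z_s\ge\gamma$ is the ordinary additive margin $s(v)-s(u)\ge2\gamma/\sqrt n$.

Given $\nu$ and $m$ independent preferences, our learner solves the linear program
$$\hat s\in\arg\min_{s\in\Psi_k}\ \sum_{i=1}^m\big(1-z_s(u_i,v_i)\big)_+.\tag{Mod}$$

**Theorem 5.** *For every $\mathcal D$, $m\ge1$, $1\le k\le n$, distribution $\phi$ and $\gamma>0$,*
$$\mathbb E\,R(\hat s)\le4\,\mathbb E_{\mathcal D}\Big(1-\frac{z_{\sqrt\phi}}\gamma\Big)_+^2+\frac{16\,I(\phi)}{\gamma^2\sigma_{k+1}}+\frac{4k\ln(2m+1)+12}m.$$

Call $\mathcal D$ *$(B,\gamma)$-realizable* if some $\phi$ with $I(\phi)\le B$ has $z_{\sqrt\phi}\ge\gamma$ on the support of $\mathcal D$. For the given $Q$, let $R^*(B,\gamma,m)$ be the infimum over learners of the largest expected risk on such distributions. Learners may be randomized, and are told $Q,B,\gamma$ and $\nu$.

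**Theorem 6.** *Let $\Delta=\Delta(B/\gamma^2,m)$. Suppose that $0<\gamma\le1/4$, $B\ge C_0\Lambda\sigma_3$ and $\Delta\ge C_0(\ln n)/m$. Then*
$$\frac{c\,\Delta}{\Lambda^2}\le R^*(B,\gamma,m)\le C\Delta\ln(2m).$$
*The upper bound is attained by* (Mod) *and holds for all $B,\gamma>0$ and $m\ge1$.*

Up to the factor $\Lambda$, the condition on $B$ excludes only a low-dimensional regime. Indeed, if $B\ll\sigma_3$, Theorem 1(a) puts every admissible $\sqrt\phi$ near one fixed plane.

### 4.1. The upper bound

We quote Vapnik's relative deviation bound (Anthony & Shawe-Taylor, 1993), combined with Sauer's lemma.

**Lemma 7.** *For a class of events of VC dimension at most $k$, let $R$ and $R_{\rm emp}$ denote true probabilities and frequencies in $m$ independent draws. Let $X=\sup(R-R_{\rm emp})_+/\sqrt R$, taken over events with $R>0$. Then, for $x>0$,*
$$\Pr[X>x]\le4(2m+1)^ke^{-mx^2/4}.$$

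*Proof of Theorem 5.* The events $\{s(v)\le s(u)\}$ with $s\in\Psi_k$ are homogeneous halfspaces in $k$ dimensions, so Lemma 7 applies. Since $X\sqrt R\le(R+X^2)/2$, we have $R\le2R_{\rm emp}+X^2$. Integrating the tail of $X^2$ gives
$$\mathbb E\,R(\hat s)\le2\,\mathbb E\,R_{\rm emp}(\hat s)+\frac{4k\ln(2m+1)+12}m.\tag{1}$$

Write $f=\sqrt\phi=g+e$, where $g$ is the projection of $f$ on $\Psi_k$. The empirical risk of $\hat s$ is at most its average hinge loss, which is at most that of $2g/\gamma$. On every pair,
$$\Big(1-\frac{2z_g}\gamma\Big)_+\le\Big(1-\frac{z_g}\gamma\Big)_+^2\le2\Big(1-\frac{z_f}\gamma\Big)_+^2+\frac{2z_e^2}{\gamma^2}.$$
By Cauchy–Schwarz, $z_e(u,v)^2\le e(u)^2/\nu(u)+e(v)^2/\nu(v)$. Theorem 1(a) now gives
$$\mathbb E_{\mathcal D}\,z_e^2\le\|e\|^2\le4I(\phi)/\sigma_{k+1}.$$
Substitute into (1). □

The same proof covers minimization of the empirical 0-1 risk over $\Psi_k$. That learner does not need $\nu$, but is not a linear program.

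### 4.2. Disjoint communities of low rate

We use the multiway Cheeger inequalities of Lee et al. (2014, Theorems 1.1 and 1.2). The conductance of a set is the weight of the edges leaving it, divided by its total weighted degree. Loops count toward degrees.

**Lemma 8.** *Let a weighted undirected graph on $n\ge3$ nodes have normalized Laplacian eigenvalues $\lambda_1\le\dots\le\lambda_n$. It has three disjoint nonempty sets of conductance at most $C\sqrt{\lambda_3}$. For $2\le r\le n/2$, it has $r$ disjoint nonempty sets of conductance at most $C\sqrt{\lambda_{2r}\ln r}$.*

**Lemma 9.** *There are three distributions with disjoint supports and rates at most $C_1\Lambda\sigma_3$. For $2\le r\le n/2$, there are $r$ distributions with disjoint supports and rates at most $C_1\Lambda\sigma_{2r}\ln r$.*

*Proof.* Form the symmetrized personalized Pagerank graph (cf. Teng, 2017), with weights $\frac12\big(\pi(u)P_t(u,v)+\pi(v)P_t(v,u)\big)$. Its degrees are $\pi$, and its normalized Laplacian is $\mathbb I-(A_t+A_t^\top)/2$. For a unit vector $g\in\Psi_k$,
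$$g^\top(\mathbb I-A_t)g=t\,g^\top A_t\mathcal Lg\le t\sigma_k.$$
Hence $\lambda_k\le t\sigma_k$. Take $t=c/\sigma_3$ for the first claim and $t=c/(\sigma_{2r}\ln r)$ for the second. For small enough $c$, Lemma 8 supplies disjoint sets $U_i$ of conductance at most $1/4$.

The sets $S_i=\{x:P_t(x,U_i)>1/2\}$ are also disjoint. Start the $Q$-walk $(X_j)$ from $\pi$ conditioned on $U_i$, and let $T$ be the first $j\ge0$ with $X_j\notin S_i$. Let $N$ be an independent geometric time of mean $t$.

A stationary flow crosses each cut equally in both directions, so $\Pr[X_N\notin U_i]$ equals the conductance of $U_i$. Because $N$ is memoryless,
$$\tfrac14\ge\Pr[X_N\notin U_i]\ge\tfrac12\Pr[T\le N].$$
Each value of $N$ has probability at most $1/(1+t)$, so
$$\tfrac12\le\Pr[N<T]\le\frac{\mathbb ET}{1+t}.$$
In particular, every $S_i$ is nonempty. Thus none equals $V$, and $\mathbb ET<\infty$.

Let $a_i(x)$ be the expected number of visits to $x$ before time $T$, divided by $\mathbb ET$. This is a distribution on $S_i$. By telescoping, $a_iQ-a_i$ is the difference between the laws of $X_T$ and $X_0$, divided by $\mathbb ET$. Hence $d(a_i)\le4/t$, and Lemma 3 gives $I(a_i)\le2\Lambda/t$. □

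### 4.3. The lower bound

*Proof of Theorem 6.* The upper bound follows from Theorem 5 by optimizing $k$. For the lower bound we follow Assouad's method and hide independent bits in the communities.

*Step 1: choosing communities.* This step is valid for all $\gamma\le1$. Let $k$ be the largest integer in $[1,\min(n,m)]$ with $k\sigma_k\le mB/\gamma^2$.

If $k=\min(n,m)$, then $\Delta\le k/m$. Otherwise $B/(\gamma^2\sigma_{k+1})<(k+1)/m$. In both cases $\Delta\le3k/m$, so $k\ge(C_0/3)\ln n$. Put $r=2\lfloor k/4\rfloor$. For large $C_0$,
$$r\ge m\Delta/9,\qquad r\ge64\log_2(24n).\tag{2}$$

Lemma 9 gives disjointly supported $a_1,\dots,a_r$ with rates at most $C_1\Lambda^2\sigma_k$. Their sum $a$ has mass $r$ and entries at most $1$. If $C_0\ge2C_1$, the lemma also gives three disjointly supported distributions with rates at most $B/2$. Keep two of them, $b_1$ and $b_2$, whose supports together carry at most $2r/3$ of the mass of $a$.

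Set $\kappa=c_1/(m\Lambda^2)$, where $c_1=\min\{1/1536,\,1/(48C_1)\}$. Then $m\kappa\le1/2$ and $24\gamma^2\kappa r\le1/64$. Consider any mixture that gives total weight at most $24\gamma^2\kappa r$ to the $a_i$, and the rest to $b_1$ or $b_2$. By convexity, its rate is at most
$$B/2+24\gamma^2\kappa r\,C_1\Lambda^2\sigma_k\le B.\tag{3}$$

*Step 2: matching nodes of similar score.* Call $x$ *usable* if it lies outside the supports of $b_1,b_2$ and $a(x)\ge r/(12n)$. Usable nodes have $a$-mass at least $r/4$. Divide them into $J\le\log_2(24n)$ classes, within each of which $a$ varies by a factor of at most two.

Let $a_{ij}$ be the mass of $a_i$ in class $j$. Then $\sum_{i,j}a_{ij}^2\le r$. For independent uniform signs $\xi_i$, Cauchy–Schwarz and (2) give
$$\mathbb E\sum_j\Big|\sum_i\xi_ia_{ij}\Big|\le\sqrt{Jr}\le r/8.$$
Fix signs for which the sum is at most $r/8$. Call the positive communities *anchors* and the negative ones *hidden*.

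Suppose class $j$ has anchor mass $\alpha_j$ and hidden mass $\beta_j$. For an anchor node $x$ and a hidden node $y$ in that class, put
$$\omega(x,y)=\frac{a(x)a(y)}{\max(\alpha_j,\beta_j)}.$$
The marginals of $\omega$ are at most $a$, and its total mass is
$$\sum_j\min(\alpha_j,\beta_j)\ge\tfrac12\Big(\frac r4-\frac r8\Big)=\frac r{16}.$$

*Step 3: the targets.* Number $b_1,b_2$ so that independent draws $u\sim b_1$ and $v\sim b_2$ satisfy $b_1(u)\le b_2(v)$ with probability at least $1/2$. Let $\theta_i=1$ for anchors. For hidden communities, choose $\theta_i\in\{0,8\}$ independently and uniformly. With $\eta=3\gamma^2\kappa$, put
$$\phi_\theta=\Big(1-\eta\sum_i\theta_i\Big)b_2+\eta\sum_i\theta_ia_i.$$
By (3), $I(\phi_\theta)\le B$.

The distribution $\mathcal D_\theta$ gives probability $\kappa\,\omega(x,y)$ to the pair $\{x,y\}$, ordered according to $\phi_\theta$. The remaining probability goes to *filler* preferences $u\prec v$. These are drawn from $b_1\times b_2$ conditioned on
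$$b_1(u)\le b_2(v)\quad\text{and}\quad8\eta\,a(u)\le b_1(u)/16.$$
The second condition fails with probability at most $128\eta r\le1/4$, so the conditioning event has probability at least $1/4$. The law of the unordered pair, and hence $\nu$, does not depend on $\theta$.

*Step 4: the margins.* For a pair in the support of $\omega$, we have $\nu(x)+\nu(y)\le3\kappa a(x)$ and $\phi_\theta(x)=\eta a(x)$. The value $\phi_\theta(y)$ is either zero or at least $4\eta a(x)$. Therefore
$$\big|\sqrt{\phi_\theta(x)}-\sqrt{\phi_\theta(y)}\big|\ge\sqrt{\eta a(x)}\ge\gamma\sqrt{\nu(x)+\nu(y)}.$$

For a filler pair,
$$\nu(u)+\nu(v)\le8b_2(v),\qquad\phi_\theta(u)\le b_2(v)/16,\qquad\phi_\theta(v)\ge\tfrac{63}{64}b_2(v).$$
Its normalized margin is at least $(\sqrt{63/64}-1/4)/\sqrt8>1/4$. So $\mathcal D_\theta$ is $(B,\gamma)$-realizable.

*Step 5: the error.* A draw is an $\omega$-pair involving hidden community $i$ with probability at most $\kappa$. With probability at least $1/2$, the sample contains no such pair. In that event $\theta_i$ remains uniform given the sample, and the learner misorders each such pair with probability at least $1/2$. Its expected risk, averaged over $\theta$, is at least $\kappa r/64$. By (2), this is at least $c\Delta/\Lambda^2$. □

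## 5. Learning from visits with personalized Pagerank

Suppose instead that we observe independent visits $x_1,\dots,x_m\sim\phi$ and want to estimate $\phi$. We use the squared Hellinger distance $H^2(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|^2$. The same function $\Delta$ governs this problem, and no eigenvectors need to be computed.

**Theorem 10.** *Let $1\le k\le n$, $t=32\Lambda/\sigma_{k+1}$ and $j=\lceil\log_2(2m)\rceil$. For every $\phi$, the estimate $\hat\phi=\frac1m\sum_iP_t^{\,j}(x_i,\cdot)$ satisfies*
$$\mathbb E\,H^2(\hat\phi,\phi)\le\frac{20k}m+\frac{64j\Lambda\,I(\phi)}{\sigma_{k+1}}.$$
*If $B\ge C_0\Lambda\sigma_3$ and $\Delta(B,m)\ge C_0(\ln n)/m$, then every estimator has expected loss at least $c\Delta(B,m)/\Lambda^2$ for some $\phi$ with $I(\phi)\le B$.*

*Proof.* On nonnegative measures, $H^2$ is jointly convex and homogeneous, hence subadditive. It is at most the sum of the two masses, and at most $\sum(\mu-\mu')^2/\mu'$. For distributions it is at most the KL divergence.

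*Bias.* Compare $i$ steps of the stationary chain attaining (Rate) with $i$ steps of $Q$ started from $\phi$. The path laws have divergence $iI(\phi)$, so $\mathrm{KL}(\phi\|\phi Q^i)\le iI(\phi)$. The matrix $P_t^{\,j}$ is a mixture of powers of $Q$ with mean exponent $jt$. Hence
$$H^2(\phi,\phi P_t^{\,j})\le jt\,I(\phi).\tag{4}$$

*Variance.* Let $\ell(y)=\sum_{i\le k}\psi_i(y)^2$, which has total mass $k$. We claim that each row $\rho=P_t(x,\cdot)$ puts mass at most $1/2$ on $\{y:\rho(y)>4\ell(y)\}$. For $k=n$ this set is empty.

For $k<n$, the identity $t(\rho Q-\rho)=\rho-\mathbf 1_x$ and Lemma 3 give $I(\rho)\le\Lambda/t$. By Theorem 1(a), the projection $g$ of $\sqrt\rho$ on $\Psi_k$ satisfies $\|\sqrt\rho-g\|^2\le1/8$. Also $g(y)^2\le\ell(y)$. Thus $\rho(y)\le4(\sqrt{\rho(y)}-g(y))^2$ on the set in question, which proves the claim.

We can therefore split $P_t=F+E$ into nonnegative matrices, with $F(x,y)\le4\ell(y)$ and the row sums of $E$ at most $1/2$. Then
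$$P_t^{\,j}=E^j+\Gamma,\qquad\Gamma=\sum_{i<j}E^iFP_t^{\,j-1-i}.$$
Every row of $\Gamma$ is bounded by the single measure $\mu=\sum_{i<j}2^{-i}\,4\ell P_t^{\,j-1-i}$, whose mass is at most $8k$. The variance of $\Gamma(x_1,y)$ is thus at most $\mu(y)\,(\phi\Gamma)(y)$. Use the chi-squared bound on the $\Gamma$ part and the mass bound on the $E^j$ part:
$$\mathbb E\,H^2(\hat\phi,\phi P_t^{\,j})\le\frac{8k}m+2\cdot2^{-j}\le\frac{10k}m.$$
The triangle inequality for $H$, together with (4), proves the upper bound.

*Lower bound.* Take Step 1 of Section 4.3 with $\gamma=1$. For uniform $\theta\in\{0,1\}^{r/2}$, put
$$\phi_\theta=(1-\kappa r/2)\,b_2+\kappa\sum_{i\le r/2}a_{2i-\theta_i}.$$
Its rate is at most $B$ by (3). Tell the estimator which mixture component produced each visit.

With probability at least $1/2$, no visit comes from the $i$th term of the sum, and $\theta_i$ remains uniform. Consider a node $x$ in the support of $a_{2i-1}+a_{2i}$ but not of $b_2$. There $\sqrt{\phi_\theta(x)}$ is equally likely to be $0$ or $\sqrt{\kappa a(x)}$, so the expected squared error is at least $\kappa a(x)/4$. Summing over $x$ and $i$ gives expected loss at least $\kappa r/24$. Apply (2). □

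## 6. The cost of symmetrizing

Chung's Laplacian cannot be repaired by a spectral transform (Smola & Kondor, 2003), a different loss, or better tuning.

**Theorem 11.** *For every $\epsilon\in(0,1)$ and infinitely many $n$, there is a family of pairs $(Q_\theta,\mathcal D_\theta)$ on $n$ nodes, sharing the same $\pi$, $L$ and $\nu$, with the following properties.*

1. *On every member,* (Mod) *with $k=2$ has expected risk at most $\epsilon+(8\ln(2m+1)+12)/m$.*
2. *If $m\le c\epsilon n$, every learner that sees only $\pi,L,\nu$ and the sample has expected risk at least $1/4$ on some member.*

*Proof.* Put $h=\lceil3072/\epsilon\rceil$. Take two hubs $o_+,o_-$ and $2r$ items $x_1,\dots,x_{2r}$. Join each item to each hub by a cycle of length $2h$, on which the item and the hub are antipodal and all other nodes are new. Then $n\le8rh$.

Choose signs $\theta_i$ with $\theta_{2i}=-\theta_{2i-1}$, and assign edge weights $w$ as follows.

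- Each item has a loop of weight $h^2$.
- The cycle joining $x_i$ to $o_{\theta_i}$ is one-way, with weight $2$ per edge.
- The other cycle through $x_i$ is two-way, with weight $1$ in each direction.

Weighted indegree equals weighted outdegree at every node. The walk $W$ on this graph therefore has stationary distribution $\pi=\deg/Z$, where $Z=2r(h^2+8h)\le4rh^2$. Put
$$Q_\theta=(1-h^{-3})W+h^{-3}\,\mathbf 1\pi^\top.$$
The symmetrized weights do not depend on $\theta$, so neither do $\pi$ and $L$. Let $\mathcal D_\theta$ pick one of the $r$ pairs $\{x_{2i-1},x_{2i}\}$ uniformly and prefer its positive item.

For uniformly random signs and $m\le r/2$, a test pair is absent from the sample with probability at least $1/2$. Its order is then a fair coin given $\pi,L,\nu$ and the sample. This proves the second claim. For the first, we bound the rate of a target and then $\sigma_3$.

*The target.* Let $\chi=1$ on the one-way cycles through $o_+$, and $\chi=0$ on those through $o_-$. Interpolate linearly along both halves of each two-way cycle. Put $p_{uv}=w_{uv}\chi(u)\chi(v)/Z'$, where the normalizer satisfies $rh^2\le Z'\le Z$. This is a flow, because it is constant on each one-way cycle and symmetric elsewhere.

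Its scores are $\phi=\deg\cdot\chi\cdot(W\chi)/Z'$, and its transitions are $W(u,v)\chi(v)/(W\chi)(u)$. By stationarity and $\ln y\le y-1$, its relative entropy per step with respect to $W$ is
$$\sum_u\phi(u)\ln\frac{\chi(u)}{(W\chi)(u)}\le\frac1{2Z'}\sum_{u,v}w_{uv}\big(\chi(u)-\chi(v)\big)^2=\frac{4r}{hZ'}\le\frac4{h^3}.$$
Since $Q_\theta\ge(1-h^{-3})W$, we get $I(\phi)\le6/h^3$.

Negative items have score zero, positive items have score at least $h^2/Z\ge1/(4r)$, and $\nu=1/r$ on items. The normalized margin is therefore at least $1/4$.

*The spectrum.* From an item, $W$ leaves after $h^2/4+1$ expected steps. With probability $1/2$ it takes the one-way cycle and reaches a hub in $h-1$ more steps. Otherwise it reaches a hub or returns to the item in $h-1$ more expected steps. The expected time from an item to a hub is thus at most $h^2/2+2h$.

From any other node, an item or hub is reached within $h^2/4$ expected steps. So the hubs are reached within $h^2$ expected steps from everywhere. The same holds for the time reversal of $W$, which only reverses the one-way cycles.

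Let $A'$ be $\Pi^{-1/2}W^\top\Pi^{1/2}$ restricted to the non-hub nodes. The hitting-time bounds say that the nonnegative matrix $(\mathbb I-A')^{-1}$ and its transpose each map $\sqrt\pi$, restricted to these nodes, to at most $h^2\sqrt\pi$. By the Schur test, $\|(\mathbb I-A')^{-1}\|\le h^2$.

Teleportation changes $A$ by at most $2h^{-3}$ in norm. Every $g$ that vanishes at both hubs therefore satisfies
$$\|\mathcal Lg\|\ge(h^{-2}-2h^{-3})\|g\|.$$
These vectors form a subspace of codimension two, so $\sigma_3\ge1/(2h^2)$.

Apply Theorem 5 with $\gamma=1/4$ and $k=2$. Its first term vanishes, and its second is at most $3072/h\le\epsilon$. □

## 7. Conclusion

When the reference walk teleports and all transitions may be learnt, relative entropy per step corresponds to smoothness for the modulus of the directed Laplacian, with the losses stated in Theorem 1. Under the conditions of Theorems 6 and 10, the spectrum of this operator determines the difficulty of learning on each graph, up to logarithmic factors. Symmetrizing the graph first can raise the number of preferences needed from constant to linear.

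We have not determined the exact logarithmic factors. We also leave open the minimax rates for budgets below $C_0\Lambda\sigma_3$, and for walks whose teleport probability is held fixed.
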